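\documentclass[runningheads]{llncs}

\usepackage{amsmath,amssymb}
\usepackage[hypertexnames=false]{hyperref}

\numberwithin{theorem}{section}
\numberwithin{lemma}{section}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Loss}{\mathsf{Loss}}

\title{The Value of Revert Protection Beyond the Symmetric Equilibrium}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Revert Protection Beyond the Symmetric Equilibrium}
\institute{}

\begin{document}

\maketitle

\begin{abstract}
Revert protection waives the fees on failed blockchain transactions. Zhu, Wan, Moallemi, Robinson and Bachu computed its value in the symmetric equilibrium of an auction among $N$ searchers with a commonly known common value. We find all Nash equilibria of that auction, and then allow the searchers' actions to be correlated. For two searchers, we give the worst revenue over correlated equilibria in closed form. For fixed $N\ge3$ and penalties of size $\kappa\to0$, the worst revenue loss has order $\kappa^{(N-1)/N}$, and we determine the leading constant; the Nash loss is only $O(\kappa^{N/(N-1)})$. For coarse correlated equilibria, we reduce the worst revenue to an explicit minimization in three variables. When the base fee is at most half of the value, full revert protection maximizes this last guarantee if and only if $N\ge4$.
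\end{abstract}

\section{Introduction and Background}

A block builder that offers revert protection gives up the fees on failed transactions in return for stronger competition among bidders. Zhu et al.\ \cite{zhu} showed that this trade is profitable when bidders randomize independently and identically. Does it remain profitable when they play some other equilibrium?

We answer this question in the model of \cite{zhu} for Nash, correlated and coarse correlated equilibria. Both the value of revert protection and the best choice of penalties depend on which of these the builder has to guard against.

\subsection{Revert Protection}

Searchers compete for maximal extractable value (MEV) by attaching priority fees to their transactions. The highest bidder captures an opportunity worth $V$, and the other transactions revert. A reverted transaction is charged a fraction $r_1$ of the base fee $g$ and a fraction $r_2$ of its priority fee. Full revert protection is the case $r_1=r_2=0$.

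The main results of \cite{zhu} (Theorems 3.3 and 4.1 there) describe the symmetric equilibrium when some penalty is positive. Its expected revenue is
\begin{equation}\label{eq:source}
\big(1-\rho^{N/(N-1)}\big)V,\qquad\text{where}\quad \rho\triangleq\frac{r_1g}{V-g+r_1g}.
\end{equation}
This decreases in $r_1$ and does not involve $r_2$. The description of the remaining equilibria is left open in \cite{zhu}.

\subsection{Correlated Play in Block-Building Auctions}

The same searchers meet in block after block, observe related signals, and adapt to past results. Their bids therefore need not be independent. Correlated equilibrium covers any coordination through signals that each searcher is willing to follow. Coarse correlated equilibrium asks only that no searcher would prefer a single fixed action. In finite games, these notions describe long-run play without swap regret and without external regret, respectively; see, e.g., \cite{hart}. We study the equilibria themselves and do not analyze particular dynamics.

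\subsection{Our Contributions}

All results concern the complete-information model of \cite{zhu}, with $V>g>0$. The loss of an equilibrium is $V$ minus its expected revenue.
\begin{itemize}
\item \textbf{All Nash equilibria.} We list them whenever some penalty is positive. Their revenues fill the interval from \eqref{eq:source} to $V$. Thus \eqref{eq:source} is a guarantee for every Nash equilibrium, although some equilibrium always loses nothing.
\item \textbf{Correlated equilibria with two searchers.} We find the worst loss exactly, for all parameters. When $\sqrt2\,r_1g\le V-g$, it equals
\[
\max\big\{(\sqrt2-1)\,r_1g,\ \rho^2V\big\}.
\]
For small $r_1$ this is linear in $r_1$, whereas the Nash loss is quadratic.
\item \textbf{Correlated equilibria with three or more searchers.} For fixed $N\ge3$, $V$ and $g$, as the penalties tend to zero, the worst loss is asymptotic to
\[
(V-g)\left[(N-2)\left(\frac{r_1g}{V-g}+\frac{N-1}{N}\,r_2\right)\right]^{\frac{N-1}{N}}.
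\]
The exponent is the reciprocal of that in \eqref{eq:source}, and $r_2$ now matters. For fixed nonzero penalties we show that the worst loss is positive and bound it, but we do not find its exact value.
\item \textbf{Coarse correlated equilibria.} For all parameters, we express the worst revenue as an explicit minimum over three real variables. If $g\le V/2$, full protection is the unique best choice of penalties for $N\ge4$, and it is strictly suboptimal for $N=2$ and $N=3$.
\end{itemize}

\subsection{Literature Review}

The study of priority gas auctions began with Daian et al.\ \cite{daian}. Our model is that of \cite{zhu}, which builds on Hillman and Samet \cite{hillman} and is related to the contests of Siegel \cite{siegel}. More recent work treats symmetric equilibria with partial loser payments \cite{anchuri} and spam by searchers \cite{wang}. Baye, Kovenock and de Vries \cite{bkv} found all Nash equilibria of the ordinary all-pay auction. Our Theorem~\ref{thm:nash} adapts their description and style of argument to a minimum bid and partial refunds. The main new results are those on correlated play.

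The closest work on correlated play is by Pavlov \cite{pavlov}. For all-pay auctions with two bidders and no reserve price, he proves that correlated equilibria give the Nash payoffs. He also shows that higher payoffs are possible for symmetric bidders if there is a reserve price or a third bidder. We determine how high these payoffs can be, exactly for two bidders and asymptotically in the penalties for more. For first-price auctions, Feldman, Lucier and Nisan \cite{fln} show that correlated equilibria raise at least the second-highest value. They also show that, with $N$ equal values, the worst coarse correlated equilibrium loses a fraction $Ne^{1-N}$ of the value. These results correspond to full revert protection.

Following Ipsen and Skoulakis \cite{ipsen}, Agrawal \cite{agrawal} and Chemla \cite{chemla} study $\epsilon$-approximate correlated equilibria of first-price auctions. For $N$ equal values and a fine bid grid, the worst loss has order $\epsilon^{(N-1)/N}$ \cite{agrawal}. An exact equilibrium with small penalties is an approximate equilibrium without them, so our exponent is to be expected as an upper bound. Our first estimate in Appendix~\ref{app:many} uses the Gr\"onwall argument of \cite{agrawal}, with upward deviations as in \cite{bbm,fln}. What we add is that exact equilibria attain this order for $N\ge3$ but not for $N=2$, together with the sharp constants. Our constructions are assembled from equal-payoff distributions like those of Baye and Morgan \cite{bm}.

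Zhang \cite{zhang} studies coarse revenue guarantees with common values. He shows that identical bids are a worst case in the first-price auction, and that this format is best among the standard formats he compares. Section~\ref{sec:ext} extends the approach of \cite{fln,zhang} to payments by losers, for a known value. This requires tracking the two highest bids separately.

\section{Model}

\subsection{Auction Description}

There are $N\ge2$ agents and one opportunity of commonly known value $V$. The base fee $g$ satisfies $0<g<V$. Each agent abstains, which is written $\varnothing$ and pays zero, or submits a bid $b\ge0$. The highest bid wins, with ties broken uniformly at random. The winner receives $V$ and pays $g+b$. A losing bidder pays $r_1g+r_2b$, where $r_1,r_2\in[0,1]$. Revenue is the sum of all payments. We write
\[
W\triangleq V-g,\qquad c\triangleq r_1g,\qquad \ell(b)\triangleq c+r_2b,\qquad A(b)\triangleq W-b+\ell(b).
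\]

\subsection{Strategy Spaces and Payoffs}

\paragraph{Payoffs Under Mixed Strategies.}
A bid $b$ that wins with probability $Q$ earns $A(b)Q-\ell(b)$. If some penalty is positive, the break-even probability
\[
h(b)\triangleq \ell(b)/A(b)
\]
increases strictly and continuously on $[0,W]$, from $\rho$ to $1$. A mixed strategy is any distribution on $\mathcal B=\{\varnothing\}\cup[0,\infty)$; unlike \cite{zhu}, we allow atoms among the bids. Let $p_i$ be the probability that agent $i$ abstains, and let $G_i(b)$ be the probability that $i$ abstains or bids at most $b$.

\paragraph{Payoffs Under Correlated Strategies.}
Regard a distribution on $\mathcal B^N$ as a profile of private recommendations. It is a \emph{correlated equilibrium} (CE) if no agent gains by applying a measurable map $\mathcal B\to\mathcal B$ to its recommendation. It is a \emph{coarse correlated equilibrium} (CCE) if no agent gains from a constant map. Every Nash equilibrium (NE) is a CE, and every CE is a CCE.

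Let $U$ be the sum of the agents' expected payoffs and $q$ the probability that nobody bids. In equilibrium $U\ge0$, since agents can abstain. Moreover,
\begin{equation}\label{eq:account}
V-\E[\mathsf{Revenue}]=U+qV.
\end{equation}
We denote the supremum of \eqref{eq:account} over the three classes of equilibria by $\Loss_{\rm NE}$, $\Loss_{\rm CE}$ and $\Loss_{\rm CCE}$.

\section{Equilibrium}

\subsection{Mixed Strategies}

\begin{theorem}\label{thm:nash}
Suppose $(r_1,r_2)\ne(0,0)$. A mixed strategy profile is a Nash equilibrium if and only if, after relabeling the agents, there are numbers
\[
0\le a_1=a_2\le a_3\le\dots\le a_N\le1,\qquad a_2a_3\cdots a_N=\rho,
\]
with the following properties.
\begin{itemize}
\item For all $i$ and $b\in[0,W]$, we have $G_i(b)=\max\{a_i,z(b)\}$, where $z(b)$ is the unique solution in $[a_2,1]$ of
\[
\prod_{j=2}^N\max\{a_j,z(b)\}=h(b).
\]
\item If $r_1>0$, then $p_i=a_i$ for all $i\ge2$.
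\end{itemize}
In every Nash equilibrium, all expected payoffs are zero.
\end{theorem}

Two agents bid over all of $(0,W)$, and each other agent $i$ joins once $z(b)$ reaches $a_i$. The symmetric equilibrium of \cite{zhu} has $p_i=a_i=\rho^{1/(N-1)}$ for all $i$. Note that $p_1$ can be anywhere in $[0,a_1]$: one agent may bid a zero priority fee in place of abstaining.

\subsection{Correlated Strategies}

With correlation, agents can keep part of the value. For two agents we find all possible pairs $(U,q)$. Set $U^*\triangleq0$ if $r_1=0$, and otherwise
\[
U^*\triangleq\frac{2tc^2}{(t+c)^2+c^2},\qquad\text{where}\quad t\triangleq\min\{\sqrt2\,c,\,W\}.
\]
In particular, $U^*=(\sqrt2-1)c$ whenever $\sqrt2\,c\le W$.

\begin{theorem}\label{thm:two}
If $N=2$, then for all $r_1,r_2\in[0,1]$, the set of pairs $(U,q)$ attained by correlated equilibria is the convex hull of $(0,0)$, $(U^*,0)$ and $(0,\rho^2)$.
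\end{theorem}

The case $r_1=r_2=1$ is the all-pay auction with reserve price $g$. There the theorem gives the largest total payoff that two equal bidders can obtain by correlating.

For $N\ge3$, let $\bar U$ be the supremum of $U$ over correlated equilibria, and set
\[
\kappa\triangleq\frac cW+\frac{N-1}{N}\,r_2,\qquad
\varepsilon\triangleq\frac cW+r_2,\qquad
\Delta\triangleq\big((N-2)\kappa\big)^{\frac{N-1}{N}}.
\]

\begin{theorem}\label{thm:many}
Let $N\ge3$.
\begin{itemize}
\item Every correlated equilibrium has $q\le c/W$ and $U\le NW\kappa^{(N-1)/N}$.
\item If $(r_1,r_2)\ne(0,0)$, then $\bar U>0$. If also $\varepsilon<\Delta<1$, then
\[
\bar U\ge W(\Delta-\varepsilon)\big(1-\Delta^{1/(N-1)}\big).
\]
\item For fixed $N$, $V$ and $g$, we have $\bar U=(1+o(1))W\Delta$ as $(r_1,r_2)\to(0,0)$.
\end{itemize}
\end{theorem}

The lower bound mixes two kinds of rounds. In a competitive round, two agents compete away the value while the other $N-2$ abstain. In a soft round, every recommended bid earns a positive amount, and occasionally an agent is told to abstain. That agent would like to bid, but it cannot tell which kind of round it is in. The revert penalty it would risk in a competitive round keeps it out.

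\section{Implications for Sequencer Design}

\subsection{Auction Revenue and Market Efficiency}

\begin{theorem}\label{thm:revenue}
Suppose $(r_1,r_2)\ne(0,0)$.
\begin{itemize}
\item The expected revenues of Nash equilibria form the interval
\[
\big[(1-\rho^{N/(N-1)})V,\ V\big].
\]
If $r_1>0$, only the symmetric equilibrium attains the lower endpoint.
\item If $N=2$, then $\Loss_{\rm CE}=\max\{U^*,\rho^2V\}$.
\item If $N\ge3$, then $\Loss_{\rm CE}>0$. For fixed $N$, $V$ and $g$, we have $\Loss_{\rm CE}=(1+o(1))W\Delta$ as $(r_1,r_2)\to(0,0)$.
\end{itemize}
\end{theorem}

\paragraph{\textbf{Auction Revenue.}}
Take $V=10$, $g=1$ and $r_1=r_2=0.1$, as in the examples of \cite{zhu}. With two agents, the worst Nash loss is about $0.0012$ and the worst correlated loss is about $0.041$. With three agents, the worst Nash loss is about $0.0115$ and the worst correlated loss is at least $0.36$. In both cases correlation multiplies the loss by more than thirty.

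\paragraph{\textbf{Market Efficiency.}}
In a Nash equilibrium, revenue is lost only when the opportunity goes unclaimed. In the worst correlated equilibria with small penalties, nearly all of the loss is instead a transfer to searchers. The larger revenue loss therefore need not come with less accurate prices.

\subsection{Blockspace and Mempool Usage}

\begin{theorem}\label{thm:tx}
If $r_1>0$, the expected numbers of submitted transactions in Nash equilibria form the interval
\[
\Big[\min_{2\le k\le N}k\big(1-\rho^{1/(k-1)}\big),\ \ 1+(N-1)\big(1-\rho^{1/(N-1)}\big)\Big].
\]
\end{theorem}

The upper endpoint is at most $1+\log(1/\rho)$. Hence the conclusion of \cite{zhu} that a base fee penalty bounds expected submissions uniformly in $N$ holds in every Nash equilibrium.

\subsection{Discussion: Full Revert Protection}

Under full protection, Theorems~\ref{thm:two} and~\ref{thm:many} give $\Loss_{\rm CE}=0$, in agreement with \cite{fln}. Thus $\Loss_{\rm CE}$ is exactly what full protection adds to the sequencer's guaranteed revenue under correlated play.

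To guarantee revenue $V$ in Nash equilibrium, it suffices to refund the base fee. The same is true in correlated equilibrium with two agents. With three or more, the priority fee must be refunded as well.

\section{Extensions}\label{sec:ext}

We now turn to coarse correlated equilibria.

\paragraph{\textbf{The Revenue Guarantee.}}
Three numbers determine the worst case: a payoff level $u$ per agent, the probability $x$ of at least one bid, and the probability $\sigma$ of at least two bids. For $b\in[0,W)$, define
\[
T(b)\triangleq\frac{(W-b-u)^+}{A(b)},\qquad
Y^*(b)\triangleq\begin{cases}
\min\{T(b),\sigma\}&\text{if }r_2\le\frac1{N-1},\\[2pt]
\big(NT(b)-(N-1)x\big)^+&\text{otherwise,}
\end{cases}
\]
and let
\[
C(u,x,\sigma)\triangleq c\sigma+\int_0^W\left[\frac{N}{N-1}\,T(b)+\Big(r_2-\frac1{N-1}\Big)Y^*(b)\right]db.
\]

\begin{theorem}\label{thm:cce}
For all $N\ge2$ and $r_1,r_2\in[0,1]$, the least expected revenue of a coarse correlated equilibrium is the minimum of $gx+C(u,x,\sigma)$ over $u\in[0,W]$ and $0\le\sigma\le x\le1$, subject to
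\[
(N-1)x+\sigma\ge NT(0),\qquad C(u,x,\sigma)+Nu\le Wx.
\]
\end{theorem}

A second bid deters the leading bidder from deviating, but it costs a revert penalty. When $r_2<1/(N-1)$, the worst equilibrium keeps the second bid as close to the first as $\sigma$ allows. When $r_2>1/(N-1)$, it makes the second bid as low as possible.

\paragraph{\textbf{Design Implications.}}
Full protection no longer guarantees revenue $V$, so a penalty might improve on it. Whether it does depends on the number of agents.

\begin{theorem}\label{thm:design}
Suppose $g\le V/2$. Under full revert protection, $\Loss_{\rm CCE}=Ne^{1-N}W$. Furthermore:
\begin{itemize}
\item If $N=2$, then $(r_1,r_2)=(0,1)$ gives $\Loss_{\rm CCE}=0$.
\item If $N=3$, then $(r_1,r_2)=(0,\frac12)$ gives $\Loss_{\rm CCE}\le0.4\,W<3e^{-2}W$.
\item If $N\ge4$, then every $(r_1,r_2)\ne(0,0)$ gives $\Loss_{\rm CCE}>Ne^{1-N}W$.
\end{itemize}
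\end{theorem}

The value $Ne^{1-N}$ is that of \cite[Theorem 5]{fln}; the new part is the comparison across penalties. When $N\ge4$ and $g\le V/2$, full revert protection therefore maximizes worst-case revenue under all three notions of equilibrium.

\appendix
\section{Proofs}

We rescale money so that $W=1$, and write $r=r_2$. The \emph{margin} of a bid $b$ is $y=1-b$. Then
\[
A=y+\ell=1+c-(1-r)b,\qquad \rho=\frac{c}{1+c},\qquad \varepsilon=c+r.
\]
A bid above $1$ never earns a positive amount, and it earns a negative amount when it wins. Such bids therefore have probability zero in a CE. Whenever we say that several agents move to a bid, we mean that we add up the constraints for their separate unilateral deviations.

\subsection{Proof of Theorem~\ref{thm:nash}}

Consider a Nash equilibrium with payoffs $u_i\ge0$. Let $S_i\subseteq[0,1]$ be the closed support of the bids of agent $i$, and put
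\[
Q_i=\prod_{j\ne i}G_j,\qquad \varphi_i=AQ_i-\ell.
\]
Bidding just above $b$ shows that $\varphi_i(b)\le u_i$ on $[0,1]$. The bid $b$ itself wins with probability at most $Q_i(b)$, and $A>0$. Hence
\begin{equation}\label{eq:notie}
\text{almost every bid $b$ of $i$ wins with probability $Q_i(b)$ and has $\varphi_i(b)=u_i$.}
\end{equation}
Since $\varphi_i$ is upper semicontinuous, $\varphi_i=u_i$ on all of $S_i$.

\paragraph{Payoffs Are Zero.}
Suppose $u_i>0$. At $b=\max S_i$ we have $G_i(b)=1$, so $Q_j(b)\ge Q_i(b)$ and $u_j\ge u_i>0$ for every $j$. Thus nobody abstains. Let $s$ be the least point of $\bigcup_jS_j$, say $s\in S_k$. Then $Q_k(s)>0$, so every other agent has an atom at $s$. The same argument applied to one of them shows that $k$ has an atom at $s$. The resulting tie contradicts \eqref{eq:notie}. So all $u_i=0$, and $Q_i\le h$ with equality on $S_i$.

\paragraph{Positive Bids Have No Atoms.}
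Suppose $i$ has an atom at $b>0$. Then $Q_i(b)=h(b)>0$, and by \eqref{eq:notie} no other agent has an atom at $b$. For $j\ne i$ we have $Q_j(b-)<Q_j(b)\le h(b)$, so $S_j$ misses some interval $(b-\delta,b)$. Just below $b$ we then have $Q_i=h(b)$, which contradicts $Q_i\le h$. Hence each $G_i$ is continuous on $[0,1]$.

\paragraph{Each $b\in(0,1)$ Lies in Two Supports.}
Otherwise there is an $i$ with $b\notin S_j$ for all $j\ne i$. Let $b'$ be the first point of $\{1\}\cup\bigcup_{j\ne i}S_j$ above $b$. Then $Q_i$ is constant on $[b,b']$, so $Q_i<h$ on $(b,b']$, and $S_i$ misses this interval. All $G_j$ are now constant on $[b,b']$, so $Q_j(b')<h(b')$ for every $j$. Thus $b'$ lies in no support, and $b'=1$. This contradicts $Q_j(1)=h(1)=1$.

\paragraph{Form of the Strategies.}
Put $z=\min_iG_i$ and $a_i=G_i(0)$, and label the agents in increasing order of $a_i$. By the last step, all $G_j$ are positive on $(0,1)$. There, $Q_i\le h$ reads $G_i\ge(\prod_jG_j)/h$, with equality on $S_i$. So $G_i=z$ on $S_i\cap(0,1)$, and the minimum defining $z$ is attained at least twice. Letting $b\downarrow0$ gives $a_1=a_2=z(0)$.

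The function $G_i$ is locally constant wherever $G_i>z$. Suppose $G_i(b)>z(b)$. If there were a last point $b'<b$ with $G_i(b')=z(b')$, we would get $G_i(b)=z(b')\le z(b)$. So there is none, and $G_i(b)=a_i$. This proves $G_i=\max\{a_i,z\}$. In particular $G_1=z$, so $Q_1=h$ on $(0,1)$, and by continuity on $[0,1]$. This is the stated equation for $z$, and at $b=0$ it gives $a_2\cdots a_N=\rho$.

If $r_1>0$, then all $a_i>0$. By \eqref{eq:notie}, at most one agent has an atom at the bid $0$. That agent has $Q_i(0)=\rho$, hence $a_i=a_1$, and we label it as agent $1$.

\paragraph{Sufficiency.}
Take a profile of the stated form. A bid $b\in(0,1]$ of agent $i$ wins with probability $h(b)z(b)/G_i(b)\le h(b)$. Equality holds when $z(b)\ge a_i$, which covers the positive bids that $i$ makes. If $r_1>0$, the bid $0$ wins with probability at most $\rho$, with equality for agent $1$. If $r_1=0$, then $a_1=a_2=0$, so the bid $0$ always loses and costs nothing. Every action used thus earns zero, and no action earns more. \qed

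\subsection{Equal-Payoff Blocks}

Suppose some penalty is positive. For $u\in[0,1]$, define
\[
H_u(b)=\frac{u+\ell(b)}{A(b)}\quad\text{on }[0,1-u],\qquad\text{so that}\quad H_u'=\frac{\varepsilon+(1-r)u}{A^2}.
\]
This is a distribution function with an atom of size $(u+c)/(1+c)$ at zero, and $H_0=h$.

In a \emph{block of level $u$} among $k\ge2$ agents, each of them draws independently from $H_u^{1/(k-1)}$. A positive draw is played as a bid. A zero draw is played as an abstention, except that at most one \emph{designated} agent plays it as the bid $0$. Any other agents abstain.

\begin{lemma}\label{lem:block}
In a block of level $u$, each of the $k$ agents earns exactly $u$ from any bid it is told to make. Whatever its recommendation, it earns at most $\min\{u,y\}$ from a bid $b\in[0,1]$.
\end{lemma}

\begin{proof}
A bid $b\le1-u$ wins with probability at most $H_u(b)$. Equality holds if $b>0$ or the agent is designated, and $AH_u-\ell=u$. A bid $b>1-u$ wins surely and earns $y$. \qed
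\end{proof}

\subsection{Proof of Theorem~\ref{thm:two}}

\paragraph{Constraints.}
Fix a CE. Let $X(b)$ be the probability that some bid exceeds $b$, and $Y(b)$ the probability that both do. Let $n$ be the expected number of abstentions, so that both agents bid with probability $\sigma=1-n+q$. Put $\Phi(b)=\int_b^1(X+rY)$. Adding up payments gives
\begin{equation}\label{eq:U2}
U=1-q-c\sigma-\Phi(0).
\end{equation}
In the same way, the total expected payoff earned by bids above $b$ is
\[
R(b)=yX-\ell Y-\Phi.
\]

Let $b\in(0,1)$ not be an atom of either agent's bids. Moving all bids above $b$ to $b$ gives $y(X-Y)-2\ell Y\le R$. Moving all other recommendations to $b$ gives $2y(1-X)-\ell(X-Y)\le U-R$. These simplify to
\begin{equation}\label{eq:updown}
AY\ge\Phi,\qquad AX+\Phi\ge2y-U.
\end{equation}
Consequently, for almost every $b$,
\begin{equation}\label{eq:diff}
-(A\Phi)'=(1-r)\Phi+AX+rAY\ge2y-U.
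\end{equation}

Put $\lambda=n/(2\rho)$ if $c>0$, and $\lambda=0$ if $c=0$. We claim that
\begin{equation}\label{eq:top}
A\Phi\ge\lambda y^2\quad\text{on }[0,1].
\end{equation}
Only $c>0$ needs proof. Let $s(b)$ be the probability that one agent abstains and the other bids above $b$. Moving abstentions to $b$ gives $y(n-s)-\ell s\le0$, that is, $s\ge ny/A$. Moving bids above $b$ to $0$ gives $(1+c)s-c(X+Y)\le R$. Since $(1+c)n=2\lambda c$, we obtain
\begin{equation}\label{eq:zero}
(y+c)X\ge\Phi+rbY+2\lambda cy/A.
\end{equation}
Now consider
\[
X^\circ=\lambda\,\frac{y(y+2\ell)}{A^2},\qquad Y^\circ=\lambda\,\frac{y^2}{A^2},\qquad \Phi^\circ=\lambda\,\frac{y^2}{A}.
\]
Substitution shows that $-(\Phi^\circ)'=X^\circ+rY^\circ$, that $AY^\circ=\Phi^\circ$, and that these functions satisfy \eqref{eq:zero} with equality. By \eqref{eq:updown} and \eqref{eq:zero}, the difference $D=\Phi-\Phi^\circ$ therefore satisfies
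\[
-D'\ge\Big(\frac{1+rb/A}{y+c}+\frac rA\Big)D\quad\text{almost everywhere},\qquad D(1)=0.
\]
The coefficient is bounded, so Gr\"onwall's inequality gives $D\ge0$. This is \eqref{eq:top}.

\paragraph{Upper Bound.}
For $\tau\in(0,1]$, integrate \eqref{eq:diff} over $[0,1-\tau]$ and apply \eqref{eq:top} at $1-\tau$:
\[
(1+c)\Phi(0)\ge\lambda\tau^2+1-\tau^2-U(1-\tau).
\]
By \eqref{eq:U2}, the left side equals $1-c^2+2\lambda c^2-(1+c)U-(1+c)^2q$. Hence
\begin{equation}\label{eq:key}
(\tau+c)U+(1+c)^2q\le\tau^2-c^2+\lambda(2c^2-\tau^2).
\end{equation}
There are three cases.
\begin{itemize}
\item If $c=0$, then $\tau U+q\le\tau^2$ for all $\tau$, so $U=q=0$.
\item If $0<\sqrt2\,c\le1$, then $\tau=\sqrt2\,c$ gives $U/U^*+q/\rho^2\le1$.
\item If $\sqrt2\,c>1$, let $b\downarrow0$ in \eqref{eq:updown} and \eqref{eq:top} to get $\sigma\ge Y(0)\ge\lambda(1-\rho)^2$. As $\sigma=1-2\lambda\rho+q$, this says $\lambda\le(1+q)/(1+\rho^2)$. Inserting this in \eqref{eq:key} with $\tau=1$ gives $(1+\rho^2)U+2q\le2\rho^2$. Here $U^*=2\rho^2/(1+\rho^2)$, so again $U/U^*+q/\rho^2\le1$.
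\end{itemize}

\paragraph{Attainment.}
The points $(0,0)$ and $(0,\rho^2)$ are attained by the equilibria of Theorem~\ref{thm:nash} with $p_1=0$ and $p_1=\rho$. Under full protection, let both agents bid $1$ instead. Since the set of CE is convex, it remains to attain $(U^*,0)$ when $c>0$.

Let $\pi=H_t(0)$ and $w=\rho^2/\pi^2=c^2/(t+c)^2$. Start from the block of level $0$ with no designated agent. On the event that agent $2$ abstains, the draw of agent $1$ has measure $\rho\,dH_0$. This dominates the measure $w\pi\,dH_t$. Indeed, both have an atom of size $\rho^2$, and on $(0,1-t)$,
\[
\frac{w\pi H_t'}{\rho H_0'}=\frac{c}{t+c}\cdot\frac{\varepsilon+(1-r)t}{\varepsilon}\le1.
\]
On the part $w\pi\,dH_t$ of this event, change the recommendation of agent $2$ from $\varnothing$ to the bid $0$. Then add $w$ times the block of level $t$ in which agent $1$ is designated.

We check each recommendation using Lemma~\ref{lem:block}.
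\begin{itemize}
\item In the first block, all recommendations of agent $1$ and all positive bids of agent $2$ still earn zero and remain optimal. Replacing an opponent's abstention by the bid $0$ can only make deviations worse.
\item When agent $2$ is told to bid $0$, its opponent draws from $H_t$ and abstains at zero. The bid earns $t$ and is optimal.
\item When agent $2$ is told to abstain, the added block restores exactly the measure $w\pi\,dH_t$ that was removed. Its opponent's draw has distribution $H_0$, so abstaining is optimal.
\item All bids in the added block earn $t$ and are optimal.
\end{itemize}
After division by $1+w$, we thus have a CE. The whole mass $\rho^2$ of $(\varnothing,\varnothing)$ was removed, so $q=0$. Finally,
\[
U=\frac{w\pi t+w(2-\pi)t}{1+w}=\frac{2wt}{1+w}=U^*.
\]
This completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:many}}\label{app:many}

Let $\alpha=1/(N-1)$, and note that $\varepsilon\le2\kappa$.

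\paragraph{A First Upper Bound.}
Fix a CE. Assign margin $\infty$ to an abstention, and let $M$ be the least margin. Let $K_y$ be the number of agents with margin above $y$, and put
\[
S(y)=\P(y<M<\infty),\qquad I(y)=\int_y^\infty S,\qquad k(y)=\E[K_y;\,M<y]\le N-1.
\]
Then $\E[M;\,y<M<\infty]=yS(y)+I(y)$, and $U\le I(0)$.

Let $y\in(0,1)$ not be an atom of any agent's margin, and move all margins above $y$ to $y$. If $M>y$, each of the $N$ deviations wins $y$. The total payoff given up is then at most $M$, or zero if $M=\infty$. If $M<y$, each of $K_y$ deviations costs at most $\ell(1-y)$. Therefore
\begin{equation}\label{eq:floor}
(N-1)yS(y)+Nyq\le I(y)+\ell(1-y)k(y).
\end{equation}
Letting $y\uparrow1$ gives $q\le c$. Since $I'=-S$ almost everywhere, \eqref{eq:floor} also gives $-(y^\alpha I)'\le\alpha y^{\alpha-1}\ell(1-y)k(y)$. Integrating, and using $I(1)=0$,
\begin{equation}\label{eq:gron}
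y^\alpha I(y)\le\int_0^1\alpha v^{\alpha-1}\ell(1-v)k(v)\,dv\le(N-1)\kappa\qquad\text{for all }y>0.
\end{equation}
Here we used $\int_0^1\alpha v^{\alpha-1}\ell(1-v)\,dv=\kappa$. Thus $U\le y+I(y)\le y+(N-1)\kappa y^{-\alpha}$. Taking $y=\kappa^{(N-1)/N}$, or $y\downarrow0$ if $\kappa=0$, proves the first claim.

\paragraph{The Sharp Upper Bound.}
Fix $\theta\in(0,1)$ and let $\kappa\to0$. The error terms below depend on $N$ and $\theta$ but not on the CE. Choose $\eta\in[\sqrt{\kappa\Delta},2\sqrt{\kappa\Delta}]$ that is not an atom of any margin. Then $\kappa=o(\eta)$ and $\eta=o(\Delta)$. Put $\mu=\P(M<\eta)$.

First move all margins above $\theta$ to $\eta$. This earns at least $\eta\,\E[K_\theta;M>\eta]-N\varepsilon$ in total. By \eqref{eq:gron}, the payoff given up is at most
\[
\theta S(\theta)+I(\theta)\le3I(\theta/2)=O(\kappa).
\]
Hence $\E[K_\theta;M>\eta]=O(\kappa/\eta)=o(1)$.

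Next move every recommendation to margin $\theta$. When $K_\theta\ge N-1$, at least one of these deviations wins. Hence $\theta\,\P(K_\theta\ge N-1)\le U+N\varepsilon=o(1)$.

Together, these two estimates show that for all $v\ge\theta$,
\[
k(v)\le\E K_\theta\le(N-2)\mu+o(1).
\]
The range $v<\theta$ contributes at most $2N\kappa\theta^\alpha$ to the integral in \eqref{eq:gron}. Since $\kappa\Delta^{-\alpha}=\Delta/(N-2)$, it follows that
\[
I(\Delta)\le\big(\mu+2N\theta^\alpha+o(1)\big)\Delta.
\]
Also $S\le1-\mu$ on $[\eta,\infty)$, so
\[
U\le\eta+(1-\mu)\Delta+I(\Delta)\le\big(1+2N\theta^\alpha+o(1)\big)\Delta.
\]
As $\theta$ was arbitrary, $\limsup\bar U/\Delta\le1$.

\paragraph{Construction.}
Suppose $\kappa>0$. Fix $u\in(0,1)$ and put $\pi=H_u(0)^\alpha<1$. Then $u\le\pi^{N-1}\le u+\varepsilon$. Define three measures on profiles.
\begin{itemize}
\item $P_0$ is a block of level $0$ between a uniformly random pair, with no designated agent.
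\item $P_1$ is a block of level $u$ among all agents, with a uniformly random designated agent.
\item $P_2$ is a block of level $u$ among all agents, with no designated agent and with the profile $(\varnothing,\dots,\varnothing)$ deleted. Its total mass is $1-\pi^N$.
\end{itemize}
We show that normalizing
\[
w_0P_0+cP_1+\frac{N-1}{N}\,rP_2,\qquad\text{where}\quad w_0=\frac{N-1}{N-2}\,(u+\varepsilon)^{1+\alpha},
\]
gives a CE. By Lemma~\ref{lem:block}, recommended bids are optimal in each component, since the deleted profile contains no bid. By symmetry, it remains to check that moving all abstentions to a given $b\in[0,1]$ has a nonpositive total gain. Write $d=\min\{u,y\}$.

In $P_0$, the pair gains at most zero. Each of the other $N-2$ agents gains at most
\[
Ah^2-\ell=-\frac{\ell y}{y+\ell}\le-\frac{\ell y}{y+\varepsilon}\le-\frac{\ell d}{u+\varepsilon}.
\]
In $P_1$, the total gain is at most $(N-1)\pi d$. In $P_2$, the deleted profile would have paid $y$ to each deviator, so the total gain is at most
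\[
N(\pi d-\pi^Ny)\le N\pi(d-uy)\le N\pi db.
\]
The last step holds because $uy\ge dy$. The weighted sum of the gains is therefore at most
\[
-(N-1)(u+\varepsilon)^\alpha\ell d+(N-1)\pi d\,(c+rb)\le0,
\]
as required.

The mixture has mass at most $w_0+\kappa$. In each of $P_1$ and $P_2$, the number of bids integrates to at least $N(1-\pi)$, and each bid earns $u$. Hence
\[
U\ge\frac{N\kappa u(1-\pi)}{w_0+\kappa}>0.
\]
If $\varepsilon<\Delta<1$, take $u=\Delta-\varepsilon$. Then $w_0=(N-1)\kappa$ and $\pi\le\Delta^\alpha$, so $U\ge(\Delta-\varepsilon)(1-\Delta^\alpha)$. This proves the second claim. As $\varepsilon=o(\Delta)$, it also completes the third. \qed

\subsection{Proof of Theorem~\ref{thm:revenue}}

By Theorem~\ref{thm:nash} and \eqref{eq:account}, a Nash equilibrium has revenue $(1-\prod_ip_i)V$. If $r_1=0$, then $p_1=0$ and the revenue is $V$. If $r_1>0$, then $\prod_ip_i=\rho p_1$, where
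\[
0\le p_1\le a_2\le\rho^{1/(N-1)}.
\]
Every $p_1\in[0,\rho^{1/(N-1)}]$ occurs when all $a_i$ are equal. The largest value forces $p_i=a_i=\rho^{1/(N-1)}$ for all $i$, which is the symmetric equilibrium.

The second claim follows by maximizing $U+qV$ over the set in Theorem~\ref{thm:two}. The third follows from Theorem~\ref{thm:many}, since $qV=O(\kappa)=o(\Delta)$. \qed

\subsection{Proof of Theorem~\ref{thm:tx}}

The expected number of submissions is $1-p_1+\sum_{j\ge2}(1-a_j)$. By the inequality of arithmetic and geometric means, it is largest when $p_1=0$ and all $a_j$ are equal.

For the minimum, take $p_1=a_2$ and put $s_j=-\log a_j$. The expected number is then a concave function on the simplex
\[
s_2\ge\dots\ge s_N\ge0,\qquad s_2+\dots+s_N=\log(1/\rho).
\]
It is minimized at a vertex. There $s_2=\dots=s_k$ for some $k$, the other coordinates vanish, and the value is $k(1-\rho^{1/(k-1)})$. The set of parameters is connected, so all intermediate values occur. \qed

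\subsection{Proof of Theorem~\ref{thm:cce}}

\paragraph{Lower Bound.}
Fix a CCE and put $u=U/N$. Let $x$ and $\sigma$ be the probabilities of at least one and at least two bids. Let $X(b)$ and $Y(b)$ be the probabilities of at least one and at least two bids above $b$.

The expected number of agents who face an opposing bid above $b$ is $(N-1)X+Y$. Moving every agent to a bid just above $b\in[0,1)$ thus gives $A\,(N-(N-1)X-Y)-N\ell\le Nu$. Hence
\begin{equation}\label{eq:lp}
(N-1)X+Y\ge NT,\qquad 0\le Y\le X\le x,\qquad Y\le\sigma.
\end{equation}
At $b=0$, this yields the first constraint of the theorem.

For fixed $b$, we minimize $X+rY$ subject to \eqref{eq:lp}. After scaling $(X,Y)$ down, we may assume that the first inequality is tight. Then
\[
X+rY=\frac{NT}{N-1}+\Big(r-\frac1{N-1}\Big)Y,
\]
and the other constraints read
\[
\big(NT-(N-1)x\big)^+\le Y\le\min\{T,\sigma\}.
\]
So $Y^*$ and $X^*=(NT-Y^*)/(N-1)$ are optimal.

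Expected payments other than the winner's base fee equal $x-Nu$. They are at least $c\sigma+\int_0^1(X+rY)\ge C(u,x,\sigma)$. This gives the second constraint and shows that revenue is at least $gx+C$.

\paragraph{Attainment.}
Take a feasible triple. Since $T$ is nonincreasing and $\sigma\le x$, the first constraint makes the above range for $Y$ nonempty at every $b$. So $X^*$ and $Y^*$ satisfy \eqref{eq:lp}. Both are continuous nondecreasing functions of $T$, and hence nonincreasing in $b$. Extend them by zero for $b\ge1$.

Draw $\xi$ uniformly from $[0,1]$ and, independently, a uniformly random ordered pair of distinct agents. The first bids $\inf\{b\ge0:X^*(b)\le\xi\}$ if $\xi<x$. The second bids $\inf\{b\ge0:Y^*(b)\le\xi\}$ if $\xi<\sigma$. All other recommendations are abstentions.

Revenue is $gx+C$, and each agent earns $(x-C)/N\ge u$. By symmetry and \eqref{eq:lp}, a fixed bid below $1$ earns at most $u$. Other fixed actions earn at most zero. So this is a CCE. Finally, the minimum exists because $C$ is continuous and the feasible set is compact and nonempty. \qed

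\subsection{Proof of Theorem~\ref{thm:design}}

The assumption now reads $g\le1$. A feasible triple in Theorem~\ref{thm:cce} has $C+Nu\le x\le1$, so its loss satisfies
\begin{equation}\label{eq:loss}
1+g(1-x)-C\le2(1-C)-Nu.
\end{equation}
We will use the formula
\[
\int_0^m\frac{m-b}{1-kb}\,db=\frac mk+\frac{1-km}{k^2}\log(1-km).
\]

\paragraph{Full Protection.}
Here $C\ge\int_0^1T=J(u)$, where $J(u)\triangleq1-u+u\log u$. The constraint $J(u)+Nu\le1$ forces $u\le e^{1-N}$. On this range, $2(1-J(u))-Nu$ has derivative $2\log(1/u)-N\ge0$. By \eqref{eq:loss}, the loss is at most $Ne^{1-N}$. The triple $(e^{1-N},1,1)$ attains this value.

\paragraph{Two Agents.}
With $(c,r)=(0,1)$ we have $C=(1-u)^2$. Then $C+2u\le x\le1$ forces $u=0$ and $x=1$, so the loss is zero.

\paragraph{Three Agents.}
With $(c,r)=(0,\frac12)$ we have
\[
C+3u=\psi(u)\triangleq3+3(1+u)\log\frac{1+u}{2}.
\]
The function $\psi$ is increasing, with $\psi(0)>0.92$ and $\psi(0.08)>1$. Thus $u<0.08$, and by \eqref{eq:loss} the loss is at most $2(1-\psi(u))+3u<0.4$.

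\paragraph{Four or More Agents.}
Fix $u=e^{1-N}$ and $x=1$, and put $m=1-u>0.95$. Consider the two choices
\[
(X,Y)=(T,T)\qquad\text{and}\qquad(X,Y)=\big(\min\{1,\tfrac43T\},\,(4T-3)^+\big),
\]
each with $\sigma=Y(0)$. Both have $3X+Y=4T$ and $X\ge T\ge Y$, so both satisfy \eqref{eq:lp} for every $N\ge4$. Their costs $c\sigma+\int(X+rY)$ bound $C(u,1,\sigma)$ from above. With all integrals over $[0,m]$, these costs are
\begin{align*}
C_1(c,r)&=cT(0)+(1+r)\textstyle\int T,\\
C_2(c,r)&=c\,(4T(0)-3)^++\tfrac43\textstyle\int T+(r-\tfrac13)\textstyle\int(4T-3)^+.
\end{align*}
Note that $C_1(0,0)=J(u)=1-Nu$. It suffices to show that one of the two costs is below $J(u)$ whenever $(c,r)\ne(0,0)$. The corresponding triple is then feasible and has loss $1-C>Nu$.

\paragraph{Case 1: $c\ge1/3$.}
For $0<b<m$ we have $A\ge y+c>(1+c)y\ge\frac43y$. Hence $T<\frac34(y-u)/y\le\frac34$, and $C_2=\frac43\int T<J(u)$.

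\paragraph{Case 2: $c<1/3$ and $r\le1/3$.}
Put $k=1-r\in[\frac23,1]$. We show that
\[
C_1(c,r)\le C_1(0,r)\le C_1(0,0),
\]
where the first inequality is strict if $c>0$ and the second is strict if $r>0$.

For the first, we have
\[
C_1(0,r)-C_1(c,r)=\frac{c}{1+c}\left[(2-k)\int_0^m\frac{(m-b)\,db}{(1-kb)\big(1-\frac{kb}{1+c}\big)}-m\right].
\]
Use $1/(1+c)\ge\frac34$ and, for $0\le v<1$, the bound
\[
\frac{1}{(1-v)(1-\frac34v)}\ge1+\frac74v+\frac{37}{16}v^2+\frac{175}{64}v^3.
\]
Integrating term by term and using $m\ge0.95$, the bracket is at least $m^2P(k)-m$, where
\[
P(k)=(2-k)\big(0.5+0.277k+0.173k^2+0.117k^3\big).
\]
On $[\frac23,1]$ we have $P''=0.138+0.366k-1.404k^2<0$, and $P>1.06$ at both endpoints. So $mP(k)>1$, and the bracket is positive.

For the second, we have
\[
C_1(0,r)-C_1(0,0)=r\int_0^1(1-2b)\,\omega_{m,k}(b)\,db,\qquad
\omega_{m,k}(b)=\frac{(m-b)^+}{(1-b)(1-kb)}.
\]
The ratio $\omega_{0.95,\,2/3}/\omega_{m,k}$ is nonincreasing on $[0,m)$. Let $\gamma>0$ be its value at $b=\frac12$. Then $\gamma(1-2b)\omega_{m,k}\le(1-2b)\omega_{0.95,\,2/3}$ for every $b\in[0,1)$. It is therefore enough to evaluate
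\[
\frac13\int_0^1(1-2b)\,\omega_{0.95,\,2/3}(b)\,db=0.95-1.1\log\frac{30}{11}+0.05\log20<-0.003.
\]

\paragraph{Case 3: $c<1/3$ and $r>1/3$.}
Since $(4T(0)-3)^+\le T(0)$, Case 2 gives $C_2(c,\frac13)\le C_1(c,\frac13)<J(u)$. It remains to show that $C_2(c,r)\le C_2(c,\frac13)$. Put $A_1=1+c-\frac23b$. With $T$ evaluated at $(c,r)$,
\begin{equation}\label{eq:last}
C_2(c,r)-C_2(c,\tfrac13)=(r-\tfrac13)\left[\int_0^m(4T-3)^+\,db-\frac43\int_0^m\frac{bT}{A_1}\,db\right].
\end{equation}
From $T\le(m-b)/A_1$ we get $(4T-3)^+\le(\beta-2b)^+/A_1$, where $\beta=(4m-3-3c)^+\le1$. As $4m-3\le m^4$, we have $\beta^2\le\beta\le m^3(1-3c)$. On $[0,\frac12]$ we also have $1/A_1\le(1+b)/(1+c)$. Therefore
\[
\int_0^m(4T-3)^+\,db\le\frac{1}{1+c}\Big(\frac{\beta^2}{4}+\frac{\beta^3}{24}\Big)\le\frac{7m^3(1-3c)}{24(1+c)}.
\]
On the other hand, $T\ge(m-b)/(1+c)$. Jensen's inequality for $1/A_1$, with weight $b(m-b)$, gives
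\[
\frac43\int_0^m\frac{bT}{A_1}\,db\ge\frac{2m^3}{9(1+c)(1+c-m/3)}\ge\frac{2m^3}{9(1+c)(\frac34+c)}.
\]
Since $\frac7{24}(1-3c)(\frac34+c)\le\frac7{32}<\frac29$, the bracket in \eqref{eq:last} is negative. \qed

\end{document}
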